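# Two moments are enough: batch norm adaptation on hierarchical data with large fan-in

Claude

*Autonomous unpublished manuscript*

## Abstract

Re-estimating the means and variances of batch normalization (BN) layers on corrupted images recovers much of the accuracy that a deep network loses, although most corruptions are far from shifts and rescalings. We prove a strong form of this effect for data generated by broadcasting binary attributes on a tree of large, fixed fan-in. The Bayes classifier for clean data is then a deep nonlinear convolutional network.

At every signal strength above the information-theoretic threshold, this network, with frozen weights and population target statistics, maps a *corrupted* image to the posterior of the *clean* image. The error is exponentially small in the depth. This holds for every order-preserving pixel corruption, however severe. It also holds for nonlinear, channel-mixing corruptions that act independently on patches, provided the features remain predominantly correlated with their own attribute by a fixed margin.

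Without adaptation, and if the filter responds strongly to constant inputs, every nonzero brightness offset drives the same network to an almost constant prediction at large depth. For pixel corruptions with a fixed margin and a bounded standardized eighth moment, the number of unlabeled images needed for adaptation does not grow with depth.

## 1 Introduction

Image classifiers lose accuracy under noise, blur and other common corruptions [2]. Schneider et al. [1] showed that a substantial part of this loss is recovered by replacing the stored BN statistics [3] with those of unlabeled corrupted images. For a ResNet-50, the mean corruption error (mCE) falls from 76.7% to 62.2%. They hypothesized that, inside a deep network, a corruption mostly amounts to a change of two moments per channel.

It is not clear why this should be true. A corruption can change the shape of the activation distribution, destroy information locally and mix channels. No per-channel affine map undoes these effects. One might also expect the remaining mismatch to grow through the nonlinear layers. The theoretical model in [1] concerns the estimation of moments in a single layer and leaves this question open.

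We prove the hypothesis in a standard hierarchical data model with large fan-in. Each convolution sums many conditionally independent inputs, so it forgets most of the shape of their distribution. What remains is a mean, a variance and the correlations with the latent attributes. Adaptation corrects the first two, and the nonlinearity then restores the correlations.

Our contributions, all in this model, are as follows:

- For sigmoidal networks above an explicit signal threshold, the joint law of label and output on corrupted data approaches its clean counterpart exponentially fast in depth. This covers order-preserving pixel corruptions and patchwise corruptions with a margin (Theorem 1).
- For the Bayes network, the same corruptions are removed image by image, at every signal strength above the information-theoretic threshold (Theorem 2).
- If the filter responds strongly to constant inputs, the non-adapted network collapses under arbitrarily small brightness offsets (Theorem 3).
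- For pixel corruptions with a margin and a moment bound, $n$ images give a squared error of order $1/n$ in probability, uniformly in depth. Under an upper bound on the filter's response to constants, one image suffices at large depth if the top layers keep their source statistics (Theorem 4).

## 2 Common corruptions of hierarchical data

**Clean data.** Let $\Sigma=\{\pm1\}^d$. Fix a signal strength $\lambda>0$, a fan-in $b>\lambda$ and signs $e_1,\dots,e_b\in\{\pm1\}$. Put $\theta=\sqrt{\lambda/b}$.

Take a $b$-ary tree with levels $0$ (pixels) to $L$ (root). The root carries a uniform label $Y\in\Sigma$. Given that a node carries $\sigma$, its children are independent, and child $j$ carries $\tau$ with probability $2^{-d}p_j(\sigma,\tau)$, where

$$p_j(\sigma,\tau)=\prod_{c=1}^d(1+e_j\theta\,\sigma_c\tau_c).$$

The leaves form the clean image $X$, which has $b^L$ pixels and $d$ channels.

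**Corruptions.** A *corruption of scale $k$* is a Markov kernel from $\Sigma^{b^k}$ to $(\mathbb R^d)^{b^k}$ with finite second moments. It is applied independently to the patch below each level-$k$ node. Within a patch it may couple positions and channels arbitrarily. It does not depend on $L$ and is unknown to the classifier.

By symmetry, we state all results for channel 1 and the attribute $Y_1$.

**Definition 1.** A corruption of scale $0$ is *order-preserving* if the corrupted first channel has a law $K_\pm$ that depends only on the clean value $\sigma_1=\pm1$, and $K_+$ stochastically dominates $K_-$ with $K_+\ne K_-$.

Examples include:

- additive noise with any law of finite variance;
- strictly increasing tone curves;
- replacement of a pixel, with any probability below one, by an independent value of finite variance;
- asymmetric flips whose two probabilities sum to less than one.

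## 3 Adapting batch normalization statistics in a deep network

**Networks.** Starting from the pixel value $S_0$, each channel computes

$$Z_l=\frac{S_l-\mu_l}{s_l},\qquad U_l=\phi_l(Z_l),\qquad S_{l+1}=PU_l:=\frac1{\sqrt b}\sum_{j=1}^be_jU_l^{(j)},\tag{1}$$

where $U_l^{(j)}$ is the activation of child $j$. The prediction is $\operatorname{sign}U_L$. The response of the filter to the constant input $1$ is

$$g=b^{-1/2}\sum_je_j.$$

The *source statistics* $\mu_l,s_l^2$ are the mean and variance of $S_l$ on clean data. *Adaptation* replaces them, successively for $l=0,1,\dots,L$, by the mean and variance on corrupted data at a uniformly random position. We use population statistics until Theorem 4.

A *sigmoid* is an odd $C^3$ function $\phi$ with $|\phi|\le2$ whose derivative is positive and strictly decreasing on $[0,\infty)$, and for which

$$\|\phi\|:=\sup|\phi|+\sum_{i=1}^3\sup_z\,(1+|z|)\,|\phi^{(i)}(z)|<\infty.$$

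Throughout, $G$ is an independent standard Gaussian.

**Assumption 1.** The $\phi_l$ are sigmoids and may depend on $b$ and the signs. There are fixed sigmoids $\psi_l,\psi$ such that $\|\psi_l-\psi\|\to0$ as $l\to\infty$, and $\sup_l\|\phi_l-\psi_l\|\to0$ as $b\to\infty$, uniformly in the signs. Moreover,

$$\lambda\,(\mathbb E\psi'(G))^2>\mathbb E\psi(G)^2.\tag{2}$$

The simplest example uses one fixed sigmoid satisfying (2) in every layer.

**The Bayes network.** On clean data, half the log-odds of a node's first attribute, given the pixels below it, obey the belief propagation recursion

$$h_{l+1}=\sum_je_j\operatorname{atanh}\big(\theta\tanh h_l^{(j)}\big),\qquad\tanh h_0=\sigma_1.$$

Let $\gamma_l^2=\operatorname{Var}h_l$ for $l\ge1$. In (1), take $\phi_0=\tanh$ and

$$\phi_l(z)=\theta^{-1}\operatorname{atanh}\big(\theta\tanh(\gamma_lz)\big),\qquad l\ge1.$$

Up to scale and an additive constant, this activation is a difference of two softplus units. With source statistics, $\gamma_lZ_l=h_l$ on clean data. The network therefore computes the posterior mean

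$$M(X)=\mathbb E[Y_1\mid X]=\tanh(\gamma_LZ_L).$$

**Definition 2.** Consider a corruption of scale $k$ whose adapted variances $s_0^2,\dots,s_k^2$ are positive. Its *margin* is

$$\mathbb E[\sigma_1U_k]-\sum_{c\ge2}\big|\mathbb E[\sigma_cU_k]\big|,$$

where $\sigma$ and $U_k$ are the symbol and the adapted activation of a level-$k$ node.

For example, the color mixing $\sigma_1\mapsto\sigma_1+\sum_{c\ge2}a_c\sigma_c$ followed by Gaussian noise has positive margin whenever $\sum|a_c|<1$ (Lemma 4).

**Measuring the remaining shift.** For a function $f(\sigma,x)$, let $\|f\|_3=\max_{0\le i\le3}\sup|\partial_x^if|$. For laws on $\Sigma\times[-2,2]$, put

$$D(\nu,\nu')=\sup_{\|f\|_3\le1}|\nu(f)-\nu'(f)|.$$

We write $\nu_L^s$ for the law of $(Y,U_L)$ on clean data, and $\nu_L^t$ for its law on corrupted data after adaptation.

## 4 Results

Fix $\lambda$, $d$ and $\kappa>0$. Unless stated otherwise, constants depend only on these numbers and on the family of activations. They do not depend on $b$, $L$, the signs or the corruption. All proofs are in the supplementary material.

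**Adaptation removes the whole shift.**

**Theorem 1.** Under Assumption 1, there are $b_0$, $C$ and $\rho<1$ such that the following hold for every $b\ge b_0$.

- (a) For every corruption of scale $k$ with margin at least $\kappa$, and all $L\ge k$,
$$D(\nu_L^t,\nu_L^s)\le C\rho^{L-k}.$$
- (b) For every order-preserving corruption, and all $L$,
$$D(\nu_L^t,\nu_L^s)\le C'\rho^L.$$
Only $C'$ depends on the corruption and on $b$.

The fan-in stays fixed as the depth grows, and no error term in $b$ remains. In (b), one fan-in works for all severities.

**The adapted Bayes network returns the posterior of the clean image.**

**Theorem 2.** The Bayes network satisfies Assumption 1 for every $\lambda>1$. Let $\widehat M=\tanh(\gamma_LZ_L)$ be its adapted output on the corrupted version of $X$, with $L\ge1$. For $b\ge b_0$ and the corruptions of Theorem 1,

$$\mathbb E\big(\widehat M-M(X)\big)^2\le C\,D(\nu_L^t,\nu_L^s).$$

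In particular, its classification error on corrupted images exceeds the Bayes error on *clean* images by an amount that decays exponentially in $L$.

Retraining on labeled corrupted data therefore has no asymptotic advantage over adapting two numbers per channel and layer.

**Without adaptation, the same network can fail completely.** We say that the network *collapses* if, for each sufficiently large $L$, it outputs one fixed sign with probability at least $1-Ce^{-cg^2}$. Its error is then within $Ce^{-cg^2}$ of $1/2$.

**Theorem 3.** Under Assumption 1, there are $b_0,g_0,a_0,c,C>0$ such that the following hold when $b\ge b_0$ and $|g|\ge g_0$.

- (a) Take a corruption of scale at most $k$. Use any fixed statistics in layers $0,\dots,k$ and source statistics above. If $|\mathbb EU_k|\ge a_0/|g|$, the network collapses.
- (b) Take any corruption of scale $0$, followed by a brightness offset $t\in\mathbb R$. The non-adapted network collapses for all but at most one $t$. On otherwise clean images, it collapses for every $t\ne0$.

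**The number of images needed does not grow with depth.** Now estimate the statistics from all positions of $n$ independent corrupted images, as in an ordinary BN forward pass. A layer with zero empirical variance outputs zero. Write $\widehat U_L$ for the resulting output on an image of the batch, and $U_L$ for its output under population adaptation.

**Theorem 4.** Suppose Assumption 1 holds and $b$ is sufficiently large. Let the corruption have scale $0$, margin at least $\kappa$ and $\mathbb EZ_0^8\le\kappa^{-8}$.

- (a) For all $L$, $n$ and $\varepsilon>0$,
$$\Pr\Big[\frac1n\sum_{i=1}^n\big(\widehat U_{L,i}-U_{L,i}\big)^2>\varepsilon^2\Big]\le\frac C{n\varepsilon^2}.$$
- (b) There is $c>0$ such that the following holds if $|g|\le c\sqrt b$. Let $n=1$, and let the top $j$ layers keep their source statistics, where $1\le j\le L$. Then
$$\mathbb E\big|\widehat U_L-U_L\big|\le C\,2^{-2j/3}+C_{b,j}\,\rho^L.$$

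In the range $g_0\le|g|\le c\sqrt b$, a deep network is thus destroyed by any nonzero brightness offset, and is repaired to any desired accuracy by the test image alone.

## 5 Analysis and limits

**The threshold in Theorem 2 is optimal.** For $\lambda\le1$, the Bayes error on clean images already tends to $1/2$ [12].

**Some condition on the corruption is necessary.** Negating a channel or swapping two channels leaves the image distribution unchanged, so no unlabeled method can detect it.

For $d=2$, the margin condition locates the boundary for this network. Suppose $|\mathbb E\sigma_2U_k|\ge|\mathbb E\sigma_1U_k|+\kappa$. After relabeling the attributes, the proof of Theorem 1 shows that channel 1 converges to a predictor of $\pm Y_2$.

**The nonlinearity removes channel mixing.** Network (1) has no weights between channels, so it cannot invert a mixing matrix. Lemma 4 shows that a centered sigmoid instead suppresses the weaker attributes relative to the dominant one, layer by layer.

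**The observed dependence on batch size is similar.** In the ResNet-50 results of [1] with pseudo sample size $N=1$, the mCE exceeds that of full adaptation by about 9.3, 4.6, 2.3, 1.1 and 0.5 points for $n=8,16,32,64,128$. This resembles the $1/n$ scaling of Theorem 4(a), although that network lies outside our model.

## 6 Related Work

Adapting BN statistics was proposed for domain adaptation by Li et al. [4] and applied to corruptions in [1, 5, 6]. Burns and Steinhardt [7] exhibit shifts for which it fails. Yang et al. [8] analyze BN in wide random networks. We know of no earlier proof that BN adaptation restores Bayes-optimal prediction in a deep nonlinear network under unknown non-affine corruptions.

Trees are used as models of hierarchical data in [9–11]. Mei [10] shows that convolutional networks approximate belief propagation on such models.

The closest results concern reconstruction from noisy leaves. Mossel, Neeman and Sly [13] prove that symmetric leaf noise costs no accuracy when $\lambda$ is large. Yu and Polyanskiy [14] extend this to all degrees, all $\lambda>1$ and asymmetric binary-input channels. Both initialize belief propagation with the true likelihood ratios of the noise. Hopkins and Li [15] allow a semirandom adversary, for corruption rates $O(\theta)$ and $\lambda$ at least of order $\log b$. We require large fan-in, but allow unknown corruptions of any severity in the order-preserving case, as well as mixing between attributes, at every fixed $\lambda>1$.

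Several ideas in the proofs come from earlier work. Gaussian approximations of tree recursions appear in [16], and our Gaussian recursion resembles retrieval in layered associative memories [17]. Mean instabilities in message passing, and corrections for them, appear in [18, 19]. We use the view of the central limit theorem as a contraction in a smooth metric [20, 21]. The first inequality in Lemma 4 adapts the self-bounding argument for submodular functions [22].

## 7 Discussion and Conclusion

In the setting studied here, a corruption need not be affine in any layer for BN adaptation to remove it. Adaptation keeps each nonlinearity at its operating point, and the network corrects the remaining shift as the signal moves upward. The mean plays a special role because the filter multiplies it by $g$ in every layer. A small residual bias can then overwhelm a signal that is still present.

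Our results assume large fan-in, independent binary attributes, sigmoidal activations and corruptions that are independent across patches. They do not cover ReLU residual networks, blur across patch boundaries, label shift or the general interpolation of source and target statistics in [1]. Whether Theorem 2 holds at small fan-in remains open.

## Broader Impact

This work is theoretical. Its guarantees concern an idealized data model and do not certify deployed vision systems.

# Supplementary Material

## A Exact recovery

### A.1 Proof sketch

We write one adapted layer as a $d$-dimensional Gaussian map plus a remainder. A bound on the size of the remainder would leave an error of order $b^{-1/2}$. We show that its *Lipschitz constant* is also of this order (Lemmas 1 and 2).

The Gaussian map has a stable fixed point that attracts a whole cone (Lemmas 3–5). Near this point, the true layer is therefore a contraction on probability laws. The clean and corrupted trajectories both enter that region, and then they merge.

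### A.2 Prerequisites

A *state* is a law $\nu$ of $(\sigma,U)\in\Sigma\times[-2,2]$ with $\sigma$ uniform. Put

$$\bar U=\mathbb EU,\qquad v=\operatorname{Var}U,\qquad m=\mathbb E[\sigma U]\in\mathbb R^d.$$

If $v>0$, the *signal* is $u(\nu)=\sqrt{\lambda/v}\,m$. Bessel's inequality gives $|u|\le\sqrt\lambda$.

Suppose a level $l\ge k$ has state $\nu$. Given a parent's symbol $\sigma$, its children are independent with laws $p_j(\sigma,\tau)\,\nu(d\tau,dx)$. We have

$$S_{l+1}=g\bar U+W,\qquad W=b^{-1/2}\sum_je_j\big(U^{(j)}-\bar U\big).\tag{3}$$

Define

$$W^G=\sqrt\lambda\,m\cdot\sigma+\sqrt v\,G,\qquad E_f(\nu)=\mathbb Ef(\sigma,W)-\mathbb Ef(\sigma,W^G).$$

Derivatives and Lipschitz constants of $f$ refer to its real argument.

**Lemma 1 (Central limit theorem with Lipschitz remainder).** For large $b$ and all states $\nu,\nu'$,

$$|E_f(\nu)|\le Cb^{-1/2}\operatorname{Lip}(f),\qquad|E_f(\nu)-E_f(\nu')|\le Cb^{-1/2}\|f\|_3\,D(\nu,\nu').$$

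Moreover, $\nu\mapsto\mathbb Ef(\sigma,W)$ is $C\|f\|_3$-Lipschitz.

*Proof.* Since $p_j=1+e_j\theta\,\sigma\cdot\tau+O(1/b)$,

$$\mathbb E[W\mid\sigma]=\sqrt\lambda\,m\cdot\sigma+O(b^{-1/2}).$$

A variance is the minimum over $a$ of $\mathbb E(U-a)^2$, and $p_j=1+O(b^{-1/2})$. Hence $\operatorname{Var}(W\mid\sigma)=v(1+O(b^{-1/2}))$.

For independent centered $X_j$ of total variance $\varsigma^2>0$, the 1-Wasserstein distance between $\sum X_j$ and $\varsigma G$ is at most $C\varsigma^{-2}\sum\mathbb E|X_j|^3$ [23]. Our conditionally centered summands are bounded by $4b^{-1/2}$, so this distance is $O(b^{-1/2})$. This proves the first bound, which is trivial if $v=0$.

For the second bound, let $\|f\|_3\le1$ and $\xi=\nu'-\nu$. We differentiate along $\nu+t\xi$. The measure $\xi$ annihilates functions of $\tau$ alone. With $y=x-\bar U$, the derivative of $\bar U$ is $\xi(y)$, and

$$\dot m=\xi(\tau y),\qquad\dot v=\xi(y^2).$$

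All three are $O(D)$, where $D=D(\nu,\nu')$. Let $W_{-j}$ be $W$ without its $j$th summand. Then

$$\frac d{dt}\mathbb Ef(\sigma,W)=\sum_j\xi(H_j)-g\,\xi(y)\,\mathbb Ef'(\sigma,W),\tag{4}$$

where $H_j(\tau,x)=\mathbb E\big[p_j(\sigma,\tau)f(\sigma,W_{-j}+e_jy/\sqrt b)\big]$.

Expand $f$ to second order. Up to a function of $\tau$ alone,

$$H_j=\frac{e_jy}{\sqrt b}\,\mathbb Ef'+\frac{\sqrt\lambda}b\,y\,\tau\cdot\mathbb E[\sigma f']+\frac{y^2}{2b}\,\mathbb Ef''+r_j,$$

with the derivatives evaluated at $(\sigma,W_{-j})$. Here $\|r_j\|_3\le Cb^{-3/2}$ on $\Sigma\times[-2,2]$. Indeed, the Taylor remainder vanishes to second order at $y=0$ and has third derivative at most $b^{-3/2}$. The other omitted terms are polynomials in $y$ with coefficients $O(b^{-3/2})$.

Given $\sigma$, the increment $W-W_{-j}$ is independent of $W_{-j}$, has mean $O(1/b)$ and has size $O(b^{-1/2})$. Therefore

$$\mathbb Ef'(\sigma,W_{-j})=\mathbb Ef'(\sigma,W)+O(1/b).$$

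The first terms of the $H_j$ thus cancel the last term of (4), up to $O(b^{-1/2}D)$.

In the other two terms, the first bound lets us replace $W_{-j}$ by $W^G$, at total cost $O(b^{-1/2}D)$. What remains is

$$\sqrt\lambda\,\dot m\cdot\mathbb E\big[\sigma f'(\sigma,W^G)\big]+\tfrac12\dot v\,\mathbb Ef''(\sigma,W^G)=\frac d{dt}\mathbb Ef(\sigma,W^G).$$

This expression is $O(D)$. Integrating in $t$ proves both remaining claims. ∎

Let $T_\phi\nu$ be the state after one adapted layer, that is, the law of $(\sigma,\phi(W/s))$ with $s^2=\operatorname{Var}W$. Its Gaussian counterpart $\Gamma_\phi(u)$ is the law of $(\sigma,\phi(Z_u))$, where

$$Z_u=\frac{u\cdot\sigma+G}{\sqrt{1+|u|^2}}.$$

Since $\phi$ is odd, this state has signal

$$F_\phi(u)=\sqrt\lambda\,\frac{\mathbb E[\sigma\phi(Z_u)]}{\sqrt{\mathbb E\phi(Z_u)^2}}.$$

The family $\mathcal F=\{\psi_l\}_{l\ge0}\cup\{\psi\}$ is compact. Let $2v_*>0$ be the smallest variance of $\Gamma_\chi(u)$ over $\chi\in\mathcal F$ and $|u|\le\sqrt\lambda$.

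Call a function of $\nu$ *$\varepsilon$-small* if its norm and its Lipschitz constant with respect to $D$ are both at most $C\varepsilon$. Signed measures carry the norm that defines $D$.

**Lemma 2 (One adapted layer).** Fix $v_0>0$. Let $\phi$ be a sigmoid, let $\chi\in\mathcal F$, and suppose $\varepsilon=b^{-1/2}+\|\phi-\chi\|$ is sufficiently small. On states with $v\ge v_0$, the state $T_\phi\nu$ has variance at least $v_*$, and

$$T_\phi\nu-\Gamma_\chi(u(\nu))\qquad\text{and}\qquad u(T_\phi\nu)-F_\chi(u(\nu))$$

are $\varepsilon$-small. The constants may depend on $v_0$.

*Proof.* Put $m_I=\mathbb E[U\prod_{c\in I}\sigma_c]$. Expanding the products $p_j$ gives

$$s^2=v+(\lambda-\theta^2)|m|^2+\sum_{|I|\ge2}c_Im_I^2,\qquad|c_I|\le\lambda^2/b,\tag{5}$$

with $c_I$ independent of $\nu$. So $s$ is bounded below, and $s$ and $u$ are Lipschitz in $\nu$. For $t=\sqrt{v+\lambda|m|^2}/s$, the function $t-1$ is $b^{-1}$-small.

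Given $\|h\|_3\le1$, put $f_s(\sigma,w)=h(\sigma,\phi(w/s))$. Then

$$T_\phi\nu(h)=E_{f_s}(\nu)+J(u,t),\qquad J(u,t)=\mathbb Eh(\sigma,\phi(tZ_u)).$$

The weight $1+|z|$ in $\|\phi\|$ ensures $\operatorname{Lip}(f_s-f_{s'})\le C|s-s'|$. The two bounds of Lemma 1 therefore show that $E_{f_{s(\nu)}}(\nu)$ is $b^{-1/2}$-small.

The function $J$ has bounded first and second derivatives, so $J(u,t)-J(u,1)$ is $b^{-1}$-small. Replacing $\phi$ by $\chi$ changes $h\circ\phi$ by $O(\|\phi-\chi\|)$ in $C^1$. This proves the first assertion, and with it the variance bound.

On the convex set $\{v\ge v_*\}$, the signal is a smooth function $\Phi$ of finitely many moments. Writing $\mathcal E=T_\phi\nu-\Gamma_\chi$, the second difference equals $\int_0^1\Phi'(\Gamma_\chi+r\mathcal E)\,\mathcal E\,dr$. This is also $\varepsilon$-small. ∎

We will use that Gaussian smoothing of a sigmoid, $\varphi(x)=\mathbb E\phi(x+sG)$, is odd, increasing and strictly concave on $[0,\infty)$. Indeed, if $n_s$ is the density of $sG$, then for $x>0$,

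$$\varphi''(x)=\int_0^\infty\phi''(z)\,[n_s(z-x)-n_s(z+x)]\,dz<0.$$

**Lemma 3 (One attribute).** For $d=1$, every sigmoid $\phi$ and every $u>0$,

$$-1<\frac{d\log F_\phi}{d\log u}<1.$$

*Proof.* Put $s=(1+u^2)^{-1/2}$, $a=su$ and $Z=a+sG$. Then $F_\phi=\sqrt\lambda\,m/\sqrt q$, with $m=\mathbb E\phi(Z)$ and $q=\mathbb E\phi(Z)^2$. A dot denotes $d/d\log u$. Since $\dot a=as^2$ and $\dot s=-a^2s$,

$$\frac d{d\log u}\mathbb Ef(Z)=a\,\mathbb E\big[(1-aZ)f'(Z)\big].$$

We also have

$$\mathbb E\big[\operatorname{sign}Z\,\big|\,|Z|=z\big]=\tanh(az/s^2).\tag{6}$$

*Upper bound.* By (6), $\mathbb E[Z\phi'(Z)]\ge0$. Hence $\dot m\le a\varphi'(a)<\varphi(a)=m$.

Next, $\dot q=a\,\mathbb E[w(Z)(Z-aZ^2)]$, where $w(z)=2\phi(z)\phi'(z)/z$ is even and decreasing in $|z|$. Given $|Z|=z$, the mean of $Z-aZ^2$ is

$$z\big(\tanh(az/s^2)-az\big).$$

This is positive below some $z_0$ and negative above it. Also $\mathbb E[Z-aZ^2]=0$. Subtracting $w(z_0)$ from $w$ therefore shows that $\dot q\ge0$. Thus $\dot m/m-\dot q/(2q)<1$.

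*Lower bound.* Regard $u$ and $s$ as independent variables in $Z=s(u+G)$. At fixed $s$, the mean $m$ increases with $u$, and

$$\partial_u\operatorname{Var}\phi(Z)=2s\operatorname{Cov}(\phi(Z),\phi'(Z))\le0.$$

The inequality holds because, by (6), the conditional mean of $\phi(Z)$ increases with $|Z|$, while $\phi'(Z)$ decreases with $|Z|$. So $m/\sqrt q$ increases with $u$ at fixed $s$.

At fixed $u$, the second moment $q$ increases with $s$. Moreover, $s\,\partial_sm=\mathbb E[Z\phi'(Z)]\le m$, by (6) and concavity. So $\partial\log(m/\sqrt q)/\partial\log s\le1$. As $d\log s/d\log u=-a^2$, the total derivative is at least $-a^2>-1$. ∎

For general $d$, define a cone and the *purity* of its points by

$$\mathcal C=\Big\{u:u_1>\sum_{c\ge2}|u_c|\Big\},\qquad\pi(u)=1-\sum_{c\ge2}\frac{|u_c|}{u_1}.$$

**Lemma 4 (Channel mixing decreases).** For every sigmoid $\phi$, the map $F_\phi$ preserves $\mathcal C$, and $\pi(F_\phi(u))\ge\pi(u)$. The inequality is strict unless $\pi(u)=1$.

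*Proof.* The map commutes with sign changes of the coordinates, so assume all $u_c\ge0$. Put

$$\delta=u_1\pi(u),\qquad V=u_1+\sum_{c\ge2}u_c\sigma_c\ge\delta,\qquad\varphi(x)=\mathbb E\,\phi\Big(\frac{x+G}{\sqrt{1+|u|^2}}\Big).$$

Up to a common positive factor, the coordinates of $F_\phi(u)$ are

$$f_1=\mathbb E\varphi(V),\qquad f_c=\mathbb E\big[\mathbf 1_{\sigma_c=1}\big(\varphi(V)-\varphi(V-2u_c)\big)\big]\ge0\quad(c\ge2).$$

The function $r(x)=\varphi(x)/x$ is strictly decreasing for $x>0$. On $\{\sigma_c=1\}$ we have $V-2u_c\ge\delta$, and so

$$\varphi(V)-\varphi(V-2u_c)\le2u_c\,r(V).$$

Since $\sum_{c\ge2}2u_c\mathbf 1_{\sigma_c=1}=V-\delta$, it follows that

$$f_1-\sum_{c\ge2}f_c\ge\delta\,\mathbb Er(V).$$

Finally, $V$ and $r(V)$ are negatively correlated, so $f_1=\mathbb E[Vr(V)]\le u_1\mathbb Er(V)$. This is strict unless $V$ is constant. Dividing the two bounds proves the claim. ∎

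Write $F=F_\psi$ and $F_l=F_{\psi_l}$. We have $F(0)=0$, and by (2) the Jacobian $F'(0)$ is a multiple of the identity with factor greater than one. Since $F$ is bounded, Lemma 3 gives a unique fixed point $u_*$ on the positive first axis. It attracts that whole half-axis. We identify $u_*$ with its first coordinate.

By the sign symmetries, $F'(u_*)$ is diagonal. Its first entry lies in $(-1,1)$ by Lemma 3. The other entries equal $u_*\varphi'(u_*)/\varphi(u_*)\in(0,1)$, with $\varphi$ as in Lemma 4.

Choose a closed ball $\mathcal B\subset\mathcal C$ centered at $u_*$ on which $\|F'\|\le\rho_0<1$. Let $\mathcal B'$ be the concentric open ball of half the radius.

**Lemma 5 (Uniform attraction).** Let $K$ be a compact subset of $\mathcal C\cap\{|u|\le\sqrt\lambda\}$. For all sufficiently large $N$, and simultaneously for all $k\ge0$,

$$F_{k+N}\circ\dots\circ F_{k+1}(K)\subset\mathcal B'.$$

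*Proof.* We have $F_l\to F$ in $C^1$ on bounded sets. So there is $r_1>0$ such that $F$, and $F_l$ for all large $l$, do not decrease $|u|$ on $\{|u|\le r_1\}$.

For $p,r>0$, define the compact set

$$K(p,r)=\{u\in\mathcal C:\pi(u)\ge p,\ r\le|u|\le\sqrt\lambda\}.$$

On $K(p,r_1)$ these maps are uniformly bounded away from zero, by Lemma 4 and compactness. They therefore preserve $K(p,r)$ for all small $r$.

The finitely many earlier maps send compact subsets of $\mathcal C$ to compact subsets of $\mathcal C$. Hence all orbits starting in $K$, at any level, stay in one compact $F$-invariant set $K'\subset\mathcal C$.

Along an $F$-orbit in $K'$, the purity is nondecreasing. Any limit point $w$ thus satisfies $\pi(F(w))=\pi(w)$, and lies on the first axis by Lemma 4. The orbit of $w$ enters $\mathcal B'$. By continuity, so does the original orbit.

Since $\mathcal B'$ is open and $F$-invariant, compactness gives $N_0$ with $F^{N_0}(K')\subset\mathcal B'$. The same inclusion holds for $F_{l+N_0}\circ\dots\circ F_{l+1}$ when $l$ is large. Apply it to the last $N_0$ steps. ∎

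### A.3 Proof of Theorem 1

**Local contraction.** Let

$$\mathcal N=\{\nu:v\ge v_*,\ u(\nu)\in\mathcal B\}.$$

By choosing $l_0$ and $b_0$ large, we make $b^{-1/2}+\|\phi_l-\psi\|\le\varepsilon$ for all $l\ge l_0$, with $\varepsilon$ as small as we wish. By Lemma 2, $T=T_{\phi_l}$ then preserves $\mathcal N$. For $\nu,\nu'\in\mathcal N$ with signals $u,u'$, it also gives

$$\begin{aligned}|u(T\nu)-u(T\nu')|&\le\rho_0|u-u'|+C\varepsilon D(\nu,\nu'),\\ D(T\nu,T\nu')&\le C|u-u'|+C\varepsilon D(\nu,\nu').\end{aligned}$$

First fix $\eta>0$ with $\rho:=\rho_0+C\eta<1$. Then take $\varepsilon$ with $C\varepsilon(1+\eta)\le\rho\eta$. Every such $T$ contracts the metric

$$|u-u'|+\eta D(\nu,\nu')$$

by the factor $\rho$. On $\mathcal N$, this metric is equivalent to $D$.

Adaptation on clean data returns the source statistics, so the clean and corrupted states follow the same maps $T_{\phi_l}$. It remains to show that both lie in $\mathcal N$ at some level beyond $l_0$.

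**Entry in case (a).** A state with margin at least $\kappa$ has

$$v\ge\kappa^2,\qquad u_1-\sum_{c\ge2}|u_c|\ge\sqrt\lambda\,\kappa/2.$$

Its signal therefore lies in a fixed compact subset of $\mathcal C$. Take $N\ge l_0$ from Lemma 5, and apply Lemma 2 with $\chi=\psi_l$ for $N$ steps.

The resulting variances are at least $v_*$. The signals follow the Gaussian orbit up to an error that vanishes as $b\to\infty$, uniformly in $k$ and in the initial state. Hence $\nu_{k+N}^t\in\mathcal N$ for large $b$.

The clean state at level $0$ has margin $\phi_0(1)\ge\psi_0(1)/2$, so the same argument applies to it. This proves (a). It also shows that, for clean data and for scale-$0$ corruptions with margin at least $\kappa$,

$$c\le s_l\le C\qquad\text{for all }l\ge1.\tag{7}$$

**Entry in case (b).** Channel 1 is independent of the other attributes, so we may take $d=1$. We proceed in three steps.

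*The order is preserved.* Let $\nu_\pm$ be the laws of $U$ given $\sigma=\pm1$. Suppose $\nu_+$ strictly dominates $\nu_-$, as it does at level $0$. For either sign of $e_j$, the law of $e_jU^{(j)}$ given parent $+1$ then strictly dominates its law given parent $-1$.

Independent sums and strictly increasing maps preserve this relation. It therefore holds at every level, and $m_l>0$ and $v_l>0$ for all $l$.

*The variance recovers.* We have $|\mathbb E[W\mid\sigma]|\le\sqrt{\lambda v}$. Expanding the conditional fourth moment of the bounded summands gives $\mathbb EW^4\le C(v^2+v/b)$. By (5), $s^2\ge v$. So $Z=W/s$ satisfies

$$\mathbb EZ^4\le C\Big(1+\frac1{bv}\Big).$$

Concavity gives $z\phi(z)\ge\phi(1)z^2/(1+|z|)$. Using $\mathbb EZ=0$, $\mathbb EZ^2=1$ and Cauchy–Schwarz twice,

$$\operatorname{Var}\phi(Z)\ge\big(\mathbb E[Z\phi(Z)]\big)^2\ge\frac{\phi(1)^2}{\big(\mathbb E[Z^2(1+|Z|)]\big)^2}\ge\frac c{\mathbb EZ^4}.$$

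Therefore $1/v_{l+1}\le C+C/(bv_l)$. If $b\ge2C$, then eventually $v_l\ge v_0:=1/(4C)$. This constant does not depend on the corruption.

*The signal recovers.* Let $\nu^0$ have the same marginals as $\nu$, but with $\sigma$ and $U$ independent. Then

$$\nu(f)-\nu^0(f)=\tfrac14(\nu_+-\nu_-)\big(f(1,\cdot)-f(-1,\cdot)\big).$$

By stochastic domination, the 1-Wasserstein distance between $\nu_+$ and $\nu_-$ is $2m$. Hence $D(\nu,\nu^0)\le m\le Cu$.

Both $\nu^0$ and $T\nu^0$ have zero signal. For all large $l$, the Lipschitz bound of Lemma 2 thus gives

$$|u_{l+1}-F(u_l)|\le C\varepsilon u_l.$$

Since $F(u)\ge cu$ on $[0,\sqrt\lambda]$, we get $|\log u_{l+1}-\log F(u_l)|\le C\varepsilon$.

By Lemma 3, $F$ reduces $|\log(u/u_*)|$ by at least a fixed $c_0>0$ whenever $u\notin\mathcal B$. Choose $\varepsilon$ with $C\varepsilon\le c_0/2$. This choice does not depend on the corruption. Then $u_l$ enters $\mathcal B$ after finitely many further steps, which proves (b). ∎

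### A.4 Proof of Theorem 2

**The limiting activation.** We may take $d=1$ to verify Assumption 1. Define

$$\Psi(x)=\mathbb E\tanh^2\big(\lambda x+\sqrt{\lambda x}\,G\big)=\mathbb E\Big[\mathbb E\big[\sigma\,\big|\,\sqrt{\lambda x}\,\sigma+G\big]^2\Big].$$

This function is continuous and below one. It is increasing because adding noise cannot improve estimation. Also $\Psi(x)=\lambda x+o(x)$ near zero. Since $\lambda>1$, its iterates $\bar x_l$ from $\bar x_0=1$ decrease to its largest fixed point $x_*$, which is positive.

Put $\gamma(x)=\sqrt{\lambda x+\lambda^2x^2}$ and $\psi(z)=\tanh(\gamma(x_*)z)$. At $u=\sqrt{\lambda x_*}$ we have $\psi(Z_u)=\mathbb E[\sigma\mid Z_u]$, and therefore $F_\psi(u)=u$. By Lemma 3, $F_\psi(u)/u$ is strictly decreasing. Its limit at zero thus exceeds one, which is (2).

The conditional mean maximizes correlation with $\sigma$. For $0<x<x_*$, this gives

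$$\lambda\Psi(x)\ge F_\psi\big(\sqrt{\lambda x}\big)^2>\lambda x.$$

For $x>x_*$ we have $\Psi(x)<x$. So $\Psi$ maps every small closed interval centered at $x_*$ into its interior.

**Finite fan-in.** Let $x_l=\mathbb E\tanh^2h_l=\mathbb E[\sigma\tanh h_l]$. The variable $\theta^{-1}\operatorname{atanh}(\theta\tanh h_l)$ equals $\tanh h_l+O(1/b)$. Its state has mean zero, and both $m$ and $v$ equal $x_l+O(1/b)$. For this state, $h_{l+1}=\sqrt\lambda\,W$. Lemma 1 and (5) yield

$$x_{l+1}=\Psi(x_l)+O(b^{-1/2}),\qquad\gamma_{l+1}^2=\gamma(x_l)^2+O(1/b).$$

Fix a small interval centered at $x_*$. For large $b$, the sequence $x_l$ follows $\bar x_l$ until it enters this interval, and then it stays there. Hence $\sup_l|x_l-\bar x_l|\to0$ as $b\to\infty$. Assumption 1 follows, with $\psi_0=\tanh$ and $\psi_{l+1}(z)=\tanh(\gamma(\bar x_l)z)$.

**Recovery image by image.** We have $\widehat M=\tanh(\theta U_L)/\theta$, which is a function of $U_L$ with uniformly bounded derivatives. Thus

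$$\mathbb E(Y_1-\widehat M)^2-\mathbb E(Y_1-M)^2\le C\,D(\nu_L^t,\nu_L^s).$$

Given $X$, the corrupted image is independent of $Y$. So $Y_1-M$ is orthogonal to $M-\widehat M$, and the left side equals $\mathbb E(M-\widehat M)^2$.

Finally, the excess classification error is

$$\mathbb E\big[|M|\,\mathbf 1\{\operatorname{sign}\widehat M\ne\operatorname{sign}M\}\big]\le\mathbb E|M-\widehat M|.\qquad∎$$

## B Collapse: proof of Theorem 3

By symmetry the source means vanish, and the source scales satisfy (7). By (3), a non-adapted layer computes

$$Z_{l+1}=\frac{g\bar U_l+W}{s_{l+1}}.$$

The conditional mean of $W$ is bounded. Hoeffding's inequality, applied given $\sigma$, therefore gives $\Pr(|W|\ge r)\le Ce^{-cr^2}$ for every state.

**(a)** The values $\phi_l(1)$ are bounded away from zero. By the tail bound, there are $a_0,c_0>0$ such that

$$|g\bar U_l|\ge a_0\quad\Longrightarrow\quad|\bar U_{l+1}|\ge c_0.$$

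If $|g|\ge a_0/c_0$, the condition on the left persists at all later levels. For $L\ge k+2$, the output then has the sign of $g\bar U_{L-1}$ unless $|W|\ge c_0|g|$. That event has probability at most $Ce^{-cg^2}$.

**(b)** Suppose that two offsets $t<t'$ both have $|g\bar U_l|<a_0$ at every level. Let $D_l$ be the distance between their states, and let $\delta_l$ be the absolute difference of their means. At level $0$, the activations can be coupled with $U_0'>U_0$. Hence $\delta_0>0$ and $D_0\le\delta_0$.

For $|y|\le a_0$, the derivative of $y\mapsto\mathbb E\phi_{l+1}((y+W)/s_{l+1})$ is at least some $c_1>0$. This follows from the tail bound and the uniform positivity of $\phi_l'$ on bounded intervals. The last assertion of Lemma 1 now gives

$$\delta_{l+1}\ge c_1|g|\delta_l-C_1D_l,\qquad D_{l+1}\le C_1|g|\delta_l+C_1D_l.$$

Put $K=\max(1,4C_1/c_1)$ and require $g_0\ge\max(K,\,2C_1K/c_1,\,4/c_1)$. If $D_l\le K\delta_l$, then

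$$\delta_{l+1}\ge\tfrac12c_1|g|\delta_l\ge2\delta_l,\qquad D_{l+1}\le2C_1|g|\delta_l\le K\delta_{l+1}.$$

By induction $\delta_l\ge2^l\delta_0$, which contradicts $\delta_l\le4$.

So all offsets except at most one meet the condition of (a) at some level. On otherwise clean images the exception is $t=0$, since all means then vanish. ∎

## C Finite batches: proof of Theorem 4

The statistics of different layers are estimated from the same images, and one layer can amplify a general perturbation by a factor of order $\sqrt b$. We therefore track the first-order effect of each estimation error exactly. We apply the crude bound only to the quadratic remainder.

### C.1 Prerequisites

A *local field* at level $l$ assigns to every node the same fixed function $A$ of the corrupted pixels below it. Write $\|A\|_p$ for its population $L^p$ norm. Write $\langle\cdot\rangle$ for the average over all $nb^{L-l}$ nodes of the batch, and put $|A|_p=\langle|A|^p\rangle^{1/p}$.

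For a centered local field, arbitrary signs and $2\le p\le8$,

$$\Big\|b^{-1/2}\sum_j\pm A^{(j)}\Big\|_p\le C_0\|A\|_p.\tag{8}$$

Indeed, given the parent's symbol, each summand has mean $O(\theta\|A\|_1)$ and $L^p$ norm at most $C\|A\|_p$. The Marcinkiewicz–Zygmund inequality bounds the conditionally centered sum.

Iterating (8) up to the root gives, for any local field,

$$\big\|\langle A\rangle-\mathbb EA\big\|_2\le n^{-1/2}\big(C_0/\sqrt b\big)^{L-l}\|A\|_2.\tag{9}$$

Below, $Z_l$ and $s_l$ belong to the network with population adaptation. Define the linearized layer and its centered version by

$$\mathcal LA=s_{l+1}^{-1}P\big(\phi_l'(Z_l)A\big),\qquad\bar{\mathcal L}A=\mathcal LA-\mathbb E\mathcal LA.$$

By (7), (8) and the moment assumption, we can enlarge $C_0\ge1$ so that

$$\|Z_l\|_8\le C_0,\qquad\|\bar{\mathcal L}A\|_8\le C_0\|A\|_8,\qquad\|\mathcal LA\|_8\le\zeta\|A\|_8,$$

where $\zeta=C_0(1+|g|)$.

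Set $A_i^{i,0}=1$, $A_i^{i,1}=Z_i$ and $A_{l+1}^{i,a}=\bar{\mathcal L}A_l^{i,a}$. These fields describe the effect at level $l$ of an error in the mean or scale at level $i$. They satisfy $\|A_l^{i,a}\|_8\le C_0^{l-i+1}$.

### C.2 The adapted layers

Let $\ell$ be the last adapted level, and let $\eta>0$ be at most a small constant. Put

$$\omega=2C_0/\sqrt b,\qquad\eta_l=\eta\,\omega^{\ell-l}.$$

Let $\Omega$ be the event that, for all $i\le l\le\ell$ and $a\in\{0,1\}$,

$$|\langle Z_l\rangle|\le\eta_l,\qquad|\langle Z_l^2\rangle-1|\le\eta_l,\qquad|A_l^{i,a}|_4\le(2C_0)^{l-i+1}.$$

Apply (9) and Chebyshev's inequality to $Z_l$, $Z_l^2$ and $(A_l^{i,a})^4$. The failure probabilities sum geometrically, and

$$\Pr(\Omega^c)\le\frac{C\omega^{2(L-\ell)}}{n\eta^2}.\tag{10}$$

We claim that on $\Omega$, for all $l\le\ell$,

$$\widehat Z_l=Z_l+\Lambda_l+R_l,\qquad\Lambda_l=\sum_{i\le l}\sum_a\alpha_l^{i,a}A_l^{i,a},\tag{11}$$

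where $|\alpha_l^{i,a}|\le C_2\,2^{l-i}\eta_i$ and $|R_l|_2\le\eta_l^2$. Here $C_2$ is an absolute constant. The coefficients are random, and we hold them fixed when applying $\mathcal L$ or $\bar{\mathcal L}$.

We use one elementary fact. On $\Omega$, if an array $V$ satisfies $|V-Z_l|_2\le\eta_l$, then its empirical standardization is

$$(1+\beta)V+\alpha,\qquad|\alpha|,|\beta|\le C_2\eta_l\le1.\tag{12}$$

Taking $V=Z_0$ proves (11) at level $0$.

Suppose (11) holds at level $l$, and take $b$ large enough that $4C_0\omega\le1/2$. Summing a geometric series gives $|\Lambda_l|_4\le C\eta_l$. If $l<\ell$, it also gives $|\bar{\mathcal L}\Lambda_l|_4\le C\eta_l$.

Taylor's theorem gives

$$\phi_l(\widehat Z_l)=\phi_l(Z_l)+\phi_l'(Z_l)\Lambda_l+Q,\qquad|Q|\le C(|R_l|+\Lambda_l^2).$$

By Cauchy–Schwarz, $R'=s_{l+1}^{-1}PQ$ satisfies

$$|R'|_2\le C_3\sqrt b\,\big(|R_l|_2+|\Lambda_l|_4^2\big).\tag{13}$$

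For $l<\ell$ and large $b$, this is at most $C\sqrt b\,\omega^2\eta_{l+1}^2\le\eta_{l+1}^2/2$.

Up to an additive constant common to all nodes, $\widehat S_{l+1}/s_{l+1}$ equals

$$V=Z_{l+1}+\bar{\mathcal L}\Lambda_l+R'.$$

For large $b$ we have $|V-Z_{l+1}|_2\le\eta_{l+1}$, so (12) applies. It multiplies the old coefficients and $R'$ by at most two, and introduces $\alpha,\beta$ as the two new coefficients. This proves (11) at level $l+1$.

**Part (a).** Take $\ell=L$. On $\Omega$ we have $|\widehat U_L-U_L|_2\le C\eta$. For $\varepsilon\le4$, choose $\eta$ to be a small multiple of $\varepsilon$ and apply (10). For $\varepsilon>4$, the event in the theorem is empty. ∎

### C.3 A single image

Take $n=1$, $\ell=L-j$ and $\eta=2^{j/3}\omega^j$. By (10), $\Pr(\Omega^c)\le C2^{-2j/3}$.

First let the top $j$ layers use the population target statistics. The decomposition $\widehat Z_l=Z_l+\Lambda_l+R_l$ then continues with $\Lambda_{l+1}=\mathcal L\Lambda_l$ and $R_{l+1}=R'$.

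The coefficients of $\Lambda_\ell$ have deterministic bounds on $\Omega$, so Minkowski's inequality gives

$$\big\|\mathbf 1_\Omega\,|\Lambda_{\ell+i}|_4\big\|_4\le C\eta\,\zeta^i.$$

Iterating (13), we obtain

$$\mathbb E\big[\mathbf 1_\Omega|\widehat Z_L-Z_L|\big]\le C\eta\zeta^j+C\eta^2\sum_{i=0}^j\big(C_3\sqrt b\big)^{j-i}\zeta^{2i}.$$

If $|g|\le c\sqrt b$ with $c$ small, and $b$ is large, then $\omega\zeta\le1/2$ and $C_3\sqrt b\,\omega^2\le1/4$. The right side is then at most

$$C2^{-2j/3}+C(j+1)2^{-4j/3}\le C2^{-2j/3}.$$

The activations are bounded and Lipschitz, so $\mathbb E|\widehat U_L-U_L|\le C2^{-2j/3}$.

Finally, replace the target statistics in the top $j$ layers by the source statistics. By (3), (5) and Theorem 1(a), each of these $2j$ numbers changes by at most $C(1+|g|)\rho^{L-j}$. The inputs of these layers are bounded by $2\sqrt b$, and their scales satisfy (7). The output is therefore Lipschitz in these numbers, with a constant $C_{b,j}$ independent of $L$. This adds $C_{b,j}\rho^L$ and proves part (b). ∎
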